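# Multiview Universal Approximation: Hidden Common Causes Exist Exactly Where Masked Prediction Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning assumes that hidden factors generated the data and then asks whether they can be identified. Lu et al. (2021) named this assumption the Agnostic Hypothesis and called for a general theory of recovering the factors from multiple views. We give such a theory without assuming a generative model. Let $h_t$ be the least log-loss with which a random view can be predicted from $t$ others. For $n\ge\max(3,2k)$, we prove that there is a variable that can be read from $k$ random views and makes $n$ random views independent if and only if $h_t$ is flat for $k\le t<n$. More precisely, the smallest error of such a variable equals the deviation from flatness, up to a universal constant. The constant depends on neither the number of views nor their alphabets, and dependence outside this range of $t$ is unrestricted. The variable can be taken deterministic, it is essentially unique, and different plateaus give nested variables. Two consequences follow. Every near-optimal $\beta$-VAE tuned to a plateau learns this variable, without auxiliary labels. A predictor built on it from a single environment nearly matches the causal predictor under bounded shifts of the hidden causes and arbitrary interventions on a limited number of unknown views.

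## 1 Introduction

A classifier that has seen cows only on grass may fail on a cow at the beach (Beery et al., 2018). The causal remedy is to predict from the hidden factors that produce both the image and its label. Invariant risk minimization searches for these factors by comparing environments (Arjovsky et al., 2019). Its main guarantee is for linear models, and it can fail beyond them (Rosenfeld et al., 2021; Kamath et al., 2021). Lu et al. (2021) approach the nonlinear case through a variational autoencoder with an injective decoder and an exponential family prior that depends on the label and the environment.

Such results take for granted that suitable hidden factors exist. Lu et al. isolate this premise as the *Agnostic Hypothesis*: inputs and outcomes are all views of hidden *Nature Variables*. They conjecture that more views determine these variables more accurately, which they call *Multiview Universal Approximation* (MUA). They also argue that Nature Variables are what makes out-of-distribution (OOD) generalization possible. They leave open a general theory of MUA, free of the assumptions of nonlinear ICA.

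We address the premise itself. Given an arbitrary joint distribution of views, when do Nature Variables exist? The answer is contained in one observable curve, the optimal loss of masked prediction as a function of the number of visible views. It is easy to see that a Nature Variable makes this curve flat over a range. We prove the converse: every plateau comes from a Nature Variable. The converse is not a formality, because information shared by random variables usually cannot be extracted as a variable at all (Gács and Körner, 1973).

Our contributions are the following. (1) We characterize the existence of Nature Variables for every distribution, with matching bounds, and determine how accurately $k$ views reveal them (Theorem 1). (2) We deduce that they are identifiable and form a hierarchy (Theorem 2). (3) We prove identifiability of the $\beta$-VAE from a condition on the data alone (Theorem 3). (4) We show that Nature Variables are necessary for robust masked prediction (Section 4.1) and sufficient for an OOD guarantee from one environment (Theorem 4).

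## 2 Preliminaries

### 2.1 Multivariate Information

The observation $O=(O_1,\dots,O_m)$ consists of $m$ finite-valued views, such as patches, sensors or annotations. We write $O_S=(O_i)_{i\in S}$. A *latent variable* is any random variable jointly distributed with $O$, possibly continuous. A *representation* is a deterministic function $\Phi(O)$. Logarithms are natural, and $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

For a tuple $U=(U_1,\dots,U_J)$, let $U_{-j}$ omit entry $j$. The conditional total correlation and dual total correlation are

$$\mathrm{TC}(U|X)=\sum_jH(U_j|X)-H(U|X),\qquad \mathrm{DTC}(U|X)=H(U|X)-\sum_jH(U_j|U_{-j},X).$$

Both are nonnegative (Han, 1978). The first is the KL divergence from the joint law to the closest fork model $p(x)\prod_jp(u_j|x)$. It bounds the mutual information, given $X$, between any two disjoint groups of entries.

### 2.2 Variational Autoencoders

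A $\beta$-VAE (Higgins et al., 2017) has an encoder $q(z|o)$, a prior $\pi$, and a decoder $\prod_ip_i(o_i|z)$. We normalize its loss as

$$\mathcal L_\beta(q,p,\pi)=\frac1\beta\sum_{i=1}^m\mathbb E[-\log p_i(O_i|Z)]+\mathbb E\,\mathrm{KL}(q(\cdot|O)\,\|\,\pi).\tag{1}$$

All three components are unrestricted. In particular, the prior need not factorize.

## 3 Problem Setup

### 3.1 A Motivating Example

Reveal the views in a uniformly random order $\sigma$. The *masked prediction curve* is

$$h_t=\mathbb E_\sigma H(O_{\sigma(t+1)}\mid O_{\sigma(1)},\dots,O_{\sigma(t)}),\qquad 0\le t<m.$$

It is nonincreasing, since conditioning reduces entropy.

**Model 1.** *Let $F_\alpha$ be independent finite-valued factors. Factor $\alpha$ appears in a fraction $p_\alpha$ of the views. Each view is an injective function of the factors appearing in it.*

A factor contributes to $h_t$ only if view $\sigma(t+1)$ is the first in which it appears. The curve therefore has a step near each $t=1/p_\alpha$ and is flat between well separated steps. Let $X$ collect the factors with $p_\alpha\ge p$. After $k$ random views, the remaining entropy of $X$ is at most $(1-p)^kH(X)$. Given $X$, the expected total correlation of $n$ random views is at most $\frac{n^2}2\sum_{p_\alpha<p}p_\alpha^2H(F_\alpha)$.

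For instance, let the animal appear in half of the patches, and let there be $m$ textures of constant entropy, each shared by a few neighbouring patches. Both errors are small when $1\ll k\le n\ll\sqrt m$. Yet $\mathrm{TC}(O|X)$ is of order $m$. A useful notion of Nature Variable should therefore not demand that all views be conditionally independent at once.

### 3.2 Nature Variables

**Definition 1.** *Let $S$ and $T$ be uniformly random subsets of $\{1,\dots,m\}$ of sizes $k$ and $n$. For a latent variable $X$, define*

$$r_k(X)=\mathbb E_S\,I(X;O|O_S),\qquad \tau_n(X)=\mathbb E_T\,\mathrm{TC}(O_T|X),\qquad \delta_{k,n}(X)=r_k(X)+\tau_n(X).$$

*We call $X$ a Nature Variable at scale $(k,n)$ with defect $\delta_{k,n}(X)$.*

A small $\tau_n$ expresses the Agnostic Hypothesis: $X$ screens the views off from one another. A small $r_k$ expresses MUA: $k$ views reveal almost everything that the data contain about $X$. For a representation, $r_k(\Phi)=\mathbb E_SH(\Phi|O_S)$. Either requirement alone is trivial to meet, by $X=O$ or by a constant. Note that $r_k$ is nonincreasing in $k$ and $\tau_n$ is nondecreasing in $n$.

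### 3.3 Plateaus

**Definition 2.** *For $0\le k<n\le m$, the deviation from a plateau is*

$$\kappa_{k,n}=\min_{\bar h\in\mathbb R}\sum_{t=k}^{n-1}|h_t-\bar h|.$$

This number has an operational meaning. Draw disjoint random sets $S,A,B$ of sizes $k$, $\lfloor\frac{n-k}2\rfloor$ and $\lceil\frac{n-k}2\rceil$. By Lemma 1 in Appendix A,

$$\kappa_{k,n}=\mathbb E\,I(O_A;O_B|O_S).\tag{2}$$

Consider predicting the outcome $O_A$ from the input $(O_S,O_B)$. The best training loss is $H(O_A|O_S,O_B)$. If test environments may intervene arbitrarily on $O_B$, the minimax loss is $H(O_A|O_S)$: ignoring $O_B$ attains it, and setting $O_B$ to a constant forces it. Thus $\kappa_{k,n}$ is the average *price of robustness* over these tasks.

## 4 Multiview Universal Approximation

The theory has three phases, summarized at the population level in Algorithm 1. All proofs are in Appendix C.

> **Algorithm 1.**
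>
> **Phase 1:** Find $n\ge\max(3,2k)$ for which $\kappa_{k,n}$ is small.
>
> **Phase 2:** Choose a representation $\Phi$ minimizing $\delta_{k,n}$. No labels or environments are used.
>
> **Phase 3:** Fit $P(Y|\Phi)$. At test time, infer $\Phi$ from disjoint groups of $k$ views and combine the posteriors by a median.

### 4.1 Phase 1: Detecting Nature Variables

Our main result assumes nothing about the law of $O$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds. Let $3\le n\le m$ and $\kappa=\kappa_{\lfloor n/2\rfloor,n}$.*

*(i) Every latent variable $X$ satisfies $\delta_{k,n}(X)\ge\kappa_{k,n}$ for all $k<n$.*

*(ii) There is a representation $\Phi$, depending on only $n$ of the views, such that*

$$\tau_n(\Phi)\le C\kappa\qquad\text{and}\qquad|r_k(\Phi)-\kappa_{k,n}|\le C\kappa\quad\text{for all }0\le k\le n/2.$$

*In particular, for all $k\le n/2$,*

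$$\kappa_{k,n}\ \le\ \inf_X\delta_{k,n}(X)\ \le\ \delta_{k,n}(\Phi)\ \le\ (2C+1)\,\kappa_{k,n}.\tag{3}$$

By (3), the existence of Nature Variables is decided by entropies of observed variables. By (2), it is also equivalent to a small price of robustness. Nature Variables are therefore necessary for masked prediction to be both robust and accurate.

Part (ii) is a quantitative form of MUA. One representation is near-optimal for all $k\le n/2$ at once, and $k\mapsto\kappa_{k,n}$ is its learning curve up to an additive $C\kappa$. Taking $k=0$ shows that its entropy is $\kappa_{0,n}\pm C\kappa$.

A restriction on the width of the plateau cannot be avoided.

**Proposition 1.** *In Model 1, let there be one fair bit for each pair of views, and let $k<n\le m/2$. Then $\kappa_{k,n}=\lfloor(n-k)^2/4\rfloor\log2$, while every latent variable has $\delta_{k,n}(X)\ge\binom n2\log2$.*

Hence (3) fails for $(k,n)=(1,2)$, and no universal constant exists as $k/n\to1$. Finiteness of the alphabets is less essential: Appendix C.6 extends Theorem 1 to continuous views of finite total correlation.

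### 4.2 Phase 2: Identifying Nature Variables

From now on, fix $\max(3,2k)\le n\le m$. Let $\Phi$ be either the representation of Theorem 1 or the minimizer in Algorithm 1. We use only that $\delta_{k,n}(\Phi)\lesssim\kappa_{k,n}$.

**Theorem 2.** *For every latent variable $X$,*

$$H(\Phi|X)+I(X;O|\Phi)\lesssim\delta_{k,n}(X),\qquad \frac1m\sum_{i=1}^mI(X;O_i|\Phi)\lesssim\frac{\delta_{k,n}(X)}n.$$

*If $\Phi'$ is the corresponding representation at a scale $(k',n')$ with $n'\ge n$, then $H(\Phi|\Phi')\lesssim\kappa_{k,n}+\kappa_{k',n'}$.*

Suppose the data do come from hidden causes $X$ of small defect. Then $\Phi$ is nearly a function of $X$, and it retains nearly everything about $X$ that affects the views. The components of $X$ may be arbitrarily dependent, and the mechanisms may be noisy and non-invertible. The last assertion says that successive plateaus give successively finer variables.

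A standard objective also recovers this variable.

**Theorem 3.** *Let $t\ge1$ be an integer with $2k\le t\le n/2$, and let $\beta=m/t$. If a $\beta$-VAE has loss within $\eta$ of the infimum of (1), its latent variable $Z$ satisfies*

$$H(\Phi|Z)+I(Z;O|\Phi)\lesssim\kappa_{k,n}+\eta.$$

On a plateau, all near-optimal models therefore encode the same information. No auxiliary variable is needed, and the VAE need not be correctly specified. The latent is identified as a whole, not coordinate by coordinate.

### 4.3 Phase 3: Learning an Invariant Predictor

Let $P(X,O,Y)$ be the training law, with hidden causes $X$ and a finite-valued label $Y$. Some views may be effects of $Y$, like colour in Colored MNIST.

An *$(M,s)$-environment* $e$ first draws $(X,O,Y)$ from $w(X)P$, where $0\le w\le M$ and $\mathbb Ew(X)=1$. It then reveals an input $\tilde O$ that differs from $O$ in at most $s$ views. The locations and new values may depend arbitrarily on $(X,O,Y)$. The causal predictor $P(Y|X)$ has log-loss $H^e(Y|X)$ in this environment.

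Assume $k,s\ge1$ and $(4s-1)k\le m$. By averaging, we can choose disjoint $k$-sets $S_1,\dots,S_{4s-1}$ for which the mean of $H(\Phi|O_{S_j})$ is at most $r_k(\Phi)$. Define

$$\mu(\varphi)=\operatorname{median}_jP(\Phi=\varphi\mid O_{S_j}=\tilde O_{S_j}),\qquad \hat p(y|\tilde O)=\frac{\sum_\varphi\mu(\varphi)P(y|\Phi=\varphi)}{\sum_\varphi\mu(\varphi)}.\tag{4}$$

A posterior at an input of probability zero may be any distribution.

**Theorem 4.** *The predictor (4) depends only on the training law of $(O,Y)$. In every $(M,s)$-environment,*

$$\mathbb E^e[-\log\hat p(Y|\tilde O)]-H^e(Y|X)\ \lesssim\ M\big(\delta_{k,n}(X)+I(X;Y|O)\big).$$

Suppose all but $s$ views are jointly independent of $Y$ given $X$. In the environment that erases the other $s$ views, no predictor beats $H^e(Y|X)$. In that case (4) is minimax optimal up to the stated error.

## 5 Related Work

**Identifiability.** Latent variables can be identified using auxiliary variables (Khemakhem et al., 2020; Lu et al., 2021), multiple views (Allman et al., 2009; Gresele et al., 2019; von Kügelgen et al., 2021; Yao et al., 2024), or many binary outputs (Cui and Xu, 2026). These results assume a generative model, and several reach finer conclusions than ours within it. Theorem 1 instead derives the latent variable from an observable condition that is also necessary.

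**Common information.** For $(k,n,m)=(1,3,3)$ and zero error, Theorem 1 follows from the double Markovity lemma (Csiszár and Körner, 2011; see Hayashi and Zhao, 2026, for a conditional version). Makarychev et al. (2002) extract the common part of such a triple asymptotically, from many independent repetitions. Theorem 1 concerns a single draw and any number of views, with error linear in $\kappa$.

Wentworth and Lorell (2025) call a variable that is redundant and screens off the views a *natural latent*. They prove approximate uniqueness and characterize existence in the exact case. Definition 1 is a multiscale version of their notion. The inequality behind Theorem 2, Lemma 2(a), is essentially theirs and that of Makarychev et al. Our Lemma 4 is closely related to a question that Wentworth and Lorell raised in online posts, namely whether stochastic natural latents can be made deterministic. We prove the form we need and claim no priority for that tool.

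**Mixtures of products.** Conditioning on random coordinates weakens dependence (Montanari, 2008; Raghavendra and Tan, 2012). Austin (2020) uses this to write measures of small dual total correlation as mixtures of near-products, which corresponds to the extreme scale $(k,n)=(0,m)$. The conditioned coordinates contain private noise, so other views cannot recover them. To our knowledge, no earlier result obtains a recoverable variable from flatness over an intermediate range.

**Techniques.** Conditional copies go back to Zhang and Yeung (1998), and repeated copies to Matúš (2007). Wentworth and Lorell have also proposed resampling as a way to build natural latents. Lemma 3 is due to Li and El Gamal (2018) and Li and Anantharam (2021). The information-theoretic reading of (1) follows Ver Steeg and Galstyan (2014) and Alemi et al. (2018). Voting over parts of an input is a known defence against corruption (Levine and Feizi, 2020).

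## 6 Looking Forward: From Common Causes to Direct Causes

Theorem 1 turns the statistical content of the Agnostic Hypothesis into a property of the observed distribution. Three limits remain. First, the criterion separates factors by how widely they are visible, so an effect of the label that appears in most views will be included in $\Phi$. Removing it requires further information, such as environments. Second, for continuous causes seen through noise, the defect need not tend to zero, and the useful guarantee is then the per-view bound in Theorem 2. Third, our results concern populations and our constants are large. Efficient estimation of $\Phi$ from samples is open.

## Appendix A. Lemmas for Information and Divergence

If $Z$ is independent of $(W,W')$ given $V$, the chain rule gives

$$I(V;Z|W,W')\le I(V,W';Z|W)=I(V;Z|W).\tag{5}$$

For distributions on a finite set, let $d^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Recall that $d$ is a metric, $d^2$ is jointly convex and subadditive over products, $d^2\le\min(2,\mathrm{KL})$, and $\sum\min(\mu,\nu)\ge1-d$. For every event $A$,

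$$\mathrm{KL}(\mu\|\nu)\ge\mu(A)\log\frac1{\nu(A)}-\log2,\tag{6}$$

$$\mu(A)\le2\nu(A)+2d^2(\mu,\nu),\qquad \mu(\mu>4\nu)\le4d^2(\mu,\nu),\tag{7}$$

$$\mathrm{KL}(\mu\|\nu)\le9d^2(\mu,\nu)+\mathbb E_\mu\big[\log(\mu/\nu)\,\mathbf 1\{\mu>4\nu\}\big].\tag{8}$$

Inequality (6) is data processing for $\mathbf 1_A$, and (7) follows by summing pointwise bounds. For (8), bound $u\log u-u+1$ by $(u-1)^2\le9(\sqrt u-1)^2$ when $u\le4$, and by $u\log u$ otherwise.

**Lemma 1.** *Let $A,B,S$ be disjoint random sets whose joint law is permutation invariant, with $|S|\ge k$ and $|A\cup B\cup S|\le n$. Then $\mathbb E\,I(O_A;O_B|O_S)\le\kappa_{k,n}$. Equality holds for the sizes in (2).*

*Proof.* Condition on the sizes $a,b,s$, where $a\le b$ by symmetry. The expectation is $\sum_{j=0}^{a-1}(h_{s+j}-h_{s+b+j})$. The $2a$ indices are distinct and lie in $[k,n-1]$, which gives the inequality. For the sizes in (2), the sum equals $\sum_{t=k}^{n-1}|h_t-\bar h|$ with $\bar h$ a median, because $h_t$ is monotone. ∎

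For a tuple $U=(U_1,\dots,U_J)$, put $\rho(Z)=\sum_jI(Z;U|U_{-j})$. By (5), $\rho(Z,Z')\le\rho(Z)+\rho(Z')$ whenever $Z,Z'$ are independent given $U$.

**Lemma 2.** *(a) If $Z,W$ are independent given $O$, then for any sets $S_1,S_2$,*

$$I(Z;O|W)\le I(Z;O|O_{S_1})+I(Z;O|O_{S_2})+I(O_{S_1};O_{S_2}|W).$$

*In particular, $I(Z;O|W)\le2r_k(Z)+\tau_n(W)$ whenever $2k\le n$.*

*(b) If $Z,W$ are independent given $U$, then*

$$I(Z;U|W)+\mathrm{DTC}(U|W,Z)\le\mathrm{DTC}(U|W)+\rho(Z).$$

*Moreover, $\mathrm{DTC}(U|W)\le\sum_jI(U_j;U_{-j}|W)$.*

*Proof.* (a) We have $I(Z;O|W)=I(Z;O|O_{S_1},W)+I(Z;O_{S_1}|W)$. The last term is at most $I(O_{S_1};O_{S_2}|W)+I(Z;O|O_{S_2},W)$. Apply (5). For the special case, average over disjoint $k$-subsets of a random $n$-set.

(b) The left side equals $\mathrm{DTC}(U|W)+\sum_jI(Z;U|U_{-j},W)$, and (5) applies. For the last claim, use $H(U|W)\le\sum_jH(U_j|W)$. ∎

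## Appendix B. Lemmas for Quantizing a Channel

In this appendix, $V$ and all channel outputs are finite-valued, and values of probability zero are discarded.

**Lemma 3.** *Let $Z\sim Q_V$ be independent of $W$ given $V$. There is a random function $\Gamma_\omega$, with $\omega$ independent of all other variables, such that $\Gamma_\omega(v)\sim Q_v$ for each $v$ and*

$$\mathbb E_\omega H(\Gamma_\omega(V)|W)\le2I(V;Z|W)+3.$$

*Proof.* Let $\omega_z$ be independent standard exponentials and $\Gamma_\omega(v)=\arg\min_z\omega_z/Q_v(z)$. Fix $(V,W)=(v,w)$, and put $\mu=Q_v$ and $\nu=P(Z\in\cdot\,|w)$. The minimizer $\Gamma$ has law $\mu$, and the minimum value $\theta$ is an independent standard exponential.

Let $N$ be the rank of $\Gamma$ when the symbols are ordered by $\omega_z/\nu(z)$. Given $\Gamma=y$ and $\theta$, every other $\omega_z$ stochastically dominates a standard exponential. So $z$ precedes $y$ with probability at most $\nu(z)\theta\mu(y)/\nu(y)$, and $\mathbb E[N|\Gamma=y]\le1+\mu(y)/\nu(y)$. By Jensen's inequality,

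$$\mathbb E\log N\le\mathrm{KL}(\mu\|\nu)+\mathbb E_\mu\log(1+\nu/\mu)\le\mathrm{KL}(\mu\|\nu)+\log2.$$

Now average over $(V,W)$. The triple $(N,W,\omega)$ determines $\Gamma$. Finally, $H(N)\le\mathbb E\log(2N^2)$ because $\sum_{j\ge1}1/(2j^2)\le1$. ∎

The next two lemmas have no additive constant, which matters when the plateau is nearly flat.

**Lemma 4.** *Let $Z,Z'$ be independent draws from $Q_V$ given $V$, and let $\iota=I(V;Z'|Z)$. Then*

$$\Delta:=\min_{\Gamma=\Gamma(V)}\big[H(\Gamma|Z)+I(V;Z|\Gamma)\big]\lesssim\iota.$$

*Proof.* Let $\bar Q$ be the law of $Z$. Put $K_z=\mathbb E[Q_V|Z=z]$ and $D(v)=\sum_zQ_v(z)\mathrm{KL}(Q_v\|K_z)$, so that $\mathbb ED(V)=\iota$.

For a function $G(V)$, let $\Delta_g,\iota_g,\bar Q_g$ be the same quantities under the law conditioned on $G=g$. Optimizing separately in each cell and using (5) gives

$$\Delta\le H(G|Z)+\mathbb E\Delta_G,\qquad \mathbb E\iota_G\le\iota.\tag{9}$$

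**Step I: $\Delta\le3\iota+3$.** Apply Lemma 3 to $Z'$ with $W=Z$. The triple $(V,Z,\Gamma)$ has the law of $(V,Z,Z')$. By (5), $I(V;Z|\Gamma,\omega)\le I(V;Z|\Gamma)=\iota$. Choose the best $\omega$.

**Step II: $\Delta\lesssim\varepsilon$, where $\varepsilon=\iota+\mathbb E\,d^2(Q_V,\bar Q)$.** The case $\varepsilon=0$ is trivial. By Step I we may assume $0<\varepsilon<e^{-6}$. Put $d_v=d(Q_v,\bar Q)$ and $u_z=d^2(K_z,\bar Q)$. Convexity gives $\mathbb Eu_Z\le\varepsilon$.

Let $L=L(v)$ be a median of $\log(Q_v/\bar Q)$ under $Q_v$. The event $\{Q_v\ge e^L\bar Q\}$ has $Q_v$-probability at least $1/2$ and $\bar Q$-probability at most $e^{-L}$. By (6) and (7), for every $z$,

$$\log\frac1{e^{-L}+u_z}\le2\mathrm{KL}(Q_v\|K_z)+3\log2.\tag{10}$$

Let $B=\{v:e^{-L(v)}<\sqrt\varepsilon\}$. On $B$ we have $d_v^2\ge1/8$ by (7), so $P(B)\le8\varepsilon$. To bound $H(\mathbf 1_B|Z)$, assign $B$ the coding probability $a_z=\min(1/2,\varepsilon+u_z)$. For $v\in B$ we have $(e^{-L}+u_z)^2\le4(\varepsilon+u_z)$, so (10) gives $\log(1/a_z)\le4\mathrm{KL}(Q_v\|K_z)+8\log2$. Also $-\log(1-a_z)\le2a_z$. Hence $H(\mathbf 1_B|Z)\lesssim\varepsilon$.

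Step I gives $P(B)\Delta_B\lesssim\varepsilon$. By (9), with $\Gamma$ constant on $B^c$, it remains to prove

$$P(B^c)\,I(V;Z|B^c)\lesssim\varepsilon.\tag{11}$$

Let $v\notin B$ and suppose $L\ge3$. Markov's inequality gives $\bar Q(u>e^{-L/2})\le\varepsilon e^{L/2}$. Since $\varepsilon\le e^{-2L}$,

$$Q_v\big(Q_v\le e^L\bar Q,\ u>e^{-L/2}\big)\le\varepsilon e^{3L/2}\le e^{-L/2}\le\tfrac14.$$

Thus $Q_v(u\le e^{-L/2})\ge1/4$. For each such $z$, (10) gives $L\le4\mathrm{KL}(Q_v\|K_z)+8\log2$. Consequently $L':=\max(L,3)\le16D(v)+6$ for every $v\notin B$.

Let $Q_v^-$ be $Q_v$ conditioned on $\{Q_v\le e^{L'}\bar Q\}$. The removed mass is at most $\min(1/2,4d_v^2)$. Hence $Q_v^-\le2Q_v$ and $d^2(Q_v^-,Q_v)\le8d_v^2$, so $d^2(Q_v^-,\bar Q)\le18d_v^2$. As $Q_v^-\le2e^{L'}\bar Q$, (7) and (8) give

$$\mathrm{KL}(Q_v^-\|\bar Q)\lesssim L'd_v^2\lesssim D(v)+d_v^2.$$

Now condition on $B^c$. Generate $Z$ using a fair coin independent of $V$: on heads draw $Z^-\sim Q_V^-$, and on tails draw from $2Q_V-Q_V^-$. Revealing the coin and using (5),

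$$\iota_{B^c}\ge\tfrac12I(V;Z'|Z^-,B^c)\ge\tfrac12\big[I(V;Z'|B^c)-I(V;Z^-|B^c)\big].$$

The last mutual information is at most $\mathbb E[\mathrm{KL}(Q_V^-\|\bar Q)\,|\,B^c]$. Multiplying by $P(B^c)$ proves (11).

**Step III: the general case.** We construct $G$ with $H(G|Z)\lesssim\iota$ and $\mathbb E\,d^2(Q_V,\bar Q_G)\lesssim\iota$. Step II in each cell and (9) then finish the proof.

Multiply $d^2(Q_v,Q_w)\le2d^2(Q_v,K_z)+2d^2(Q_w,K_z)$ by $\min(Q_v(z),Q_w(z))$ and sum over $z$. This shows

$$d(Q_v,Q_w)\le\tfrac12\quad\Longrightarrow\quad d^2(Q_v,Q_w)\le4\big(D(v)+D(w)\big).\tag{12}$$

Call $v$ *good* if $D(v)\le1/128$. By (12), two good points are at distance at most $1/4$ or more than $1/2$. Being within $1/4$ is therefore an equivalence relation on good points.

Let $c(z)$ be the class that contains some $v$ with $d(Q_v,K_z)\le1/4$. There is at most one such class, and we put $c(z)=*$ if there is none. For good $v$, Markov's inequality shows that $c(Z)$ differs from the class of $v$ with $Q_v$-probability at most $16D(v)\le1/8$. Therefore

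$$p:=P\big(c(Z)\ne c(Z')\big)\le128\iota+32\iota.$$

Let $G(v)$ be the value of $c$ with $Q_v$-probability above $1/2$, or a new symbol $\perp$ if there is none. For good $v$, $G(v)$ is its class. If $G(V)\ne c(Z)$, then $c(Z')\ne c(Z)$ with conditional probability at least $1/2$. So $P(G\ne c(Z))\le2p$.

Put $f_z=K_z(c\ne c(z))$, so that $\mathbb Ef_Z=p$. Given $z$, assign coding probability $1-f_z/2$ to $c(z)$, probability $f_z/4$ to $\perp$, and probability $K_z(c=g)/4$ to each other value $g$. If $G(v)=c(z)$, the code length is at most $f_z$. Otherwise the coding probability is $K_z(A)/4$ for an event with $Q_v(A)\ge1/2$. By (6), the length is then at most $2\mathrm{KL}(Q_v\|K_z)+4\log2$. Thus $H(G|Z)\lesssim\iota+p\lesssim\iota$.

Finally, if $G(v)=G(w)$, then $d^2(Q_v,Q_w)\le256(D(v)+D(w))$. This follows from (12) if both points are good, and from $d^2\le2$ otherwise. By convexity, $\mathbb E\,d^2(Q_V,\bar Q_G)\le512\iota$. ∎

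**Lemma 5.** *Let $\xi,\xi_1,\dots,\xi_n$ be independent draws from $R_V$ given $V$, and write $\xi^n=(\xi_1,\dots,\xi_n)$. There is a function $\Gamma(V)$ with*

$$H(\Gamma)+n\,I(V;\xi|\Gamma)\lesssim\varepsilon:=I(V;\xi^n).$$

*Proof.* **Step I.** Apply Lemma 3 to $\xi^n$ with $W$ constant. By (5) and the chain rule, $I(V;\xi|\Gamma,\omega)\le I(V;\xi|\xi^n)\le\varepsilon/n$. This gives the bound $3\varepsilon+3$. The case $\varepsilon=0$ is trivial, so we may assume that $\varepsilon$ is positive and below a small universal constant. Put $\lambda=\log(1/\varepsilon)$.

**Step II.** Choose a set $G$ of values of $V$ minimizing

$$P(G)\,I(V;\xi^n|G)+\tfrac\lambda8P(G^c).$$

The minimum is at most $\varepsilon$, so $P(G^c)\le8\varepsilon/\lambda$. Coding $G^c$ with probability $\varepsilon$ gives $H(\mathbf 1_G)\le10\varepsilon$. On $G^c$ we use Step I, at total cost $\lesssim\varepsilon$. On $G$ we let $\Gamma$ be constant.

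Let $\Lambda$ be the law of $\xi^n$ given $G$, let $\bar R$ be its one-coordinate marginal, and put $D_v=\mathrm{KL}(R_v^n\|\Lambda)$. Then $\mathbb E[D_V|G]\le2\varepsilon$. Moreover, $D_v\le\lambda/8$ on $G$. Otherwise removing $v$ would lower the objective, since its first term equals $\min_{\Lambda'}\sum_{v\in G}P(v)\mathrm{KL}(R_v^n\|\Lambda')$. It now suffices to prove

$$n\,\mathrm{KL}(R_v\|\bar R)\lesssim D_v+\varepsilon\qquad(v\in G).\tag{13}$$

**Step III.** Choose $w\in G$ with $D_w\le2\varepsilon$. The affinity $\mathsf A=1-d^2/2$ is multiplicative over products and is at least $e^{-\mathrm{KL}/2}$. By Cauchy–Schwarz,

$$e^{-nd^2(R_v,R_w)/2}\ge\mathsf A(R_v^n,R_w^n)\ge\mathsf A(R_v^n,\Lambda)-\sqrt{2\varepsilon}\ge\tfrac12e^{-D_v/2}.$$

The triangle inequality also gives $\mathsf A(R_v^n,R_w^n)\ge1-D_v-2\varepsilon$. Use the first bound when $D_v>1/4$ and the second otherwise. We get $nd^2(R_v,R_w)\lesssim D_v+\varepsilon$. By convexity, $nd^2(\bar R,R_w)\lesssim\varepsilon$. Hence

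$$\gamma:=nd^2(R_v,\bar R)\lesssim D_v+\varepsilon,\qquad d^2(\Lambda,\bar R^n)\lesssim\varepsilon.$$

**Step IV.** Put $f=R_v/\bar R$, $L_j=\log f(\xi_j)\,\mathbf 1\{f(\xi_j)>4\}$ and $L=\sum_jL_j$. By (7), $nR_v(f>4)\le4\gamma$. We claim that $R_v^n(L>y)\le1/2$ for some $0\le y\lesssim D_v+\varepsilon$.

If $\gamma\le1/8$, take $y=0$. Otherwise take $y=4\gamma+2D_v+3$. Since $\mathbb E_{\bar R^n}e^L\le e^{4\gamma}$, we have $\bar R^n(L>y)\le e^{-2D_v-3}$. By (7) and $e^{-2D_v}\ge\varepsilon^{1/4}$, this gives $\Lambda(L>y)\le3e^{-2D_v-3}$. The claim follows from (6).

Next we use a stopping argument in the style of Hoffmann-Jørgensen (1974). Under $R_v^n$, the variable $L_j$ is independent of the event $\{\sum_{i<j}L_i\le y\}$, which has probability at least $1/2$. Therefore

$$\mathbb E_{R_v^n}L\le2\,\mathbb E_{R_v^n}\sum_jL_j\mathbf 1\Big\{\sum_{i<j}L_i\le y\Big\}\le2y+2\,\mathbb E_{R_v^n}\max_jL_j.$$

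The marginals of $\Lambda$ are $\bar R$, so the variational formula for KL gives

$$\mathbb E_{R_v^n}\max_jL_j\le D_v+\log\mathbb E_\Lambda e^{\max_jL_j}\le D_v+\log\big(1+nR_v(f>4)\big)\le D_v+4\gamma.$$

By (8), $n\mathrm{KL}(R_v\|\bar R)\le9\gamma+\mathbb E_{R_v^n}L$. This proves (13). ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

For (i), take $S,A,B$ as in (2) and let $T$ be their union. Then

$$I(O_A;O_B|O_S)\le I(O_A;X|O_S)+I(O_A;O_B|O_S,X)\le I(X;O|O_S)+\mathrm{TC}(O_T|X).$$

Averaging proves (i).

The proof of (ii) has three parts. Part I builds $\Phi$ from $n$ random views. Part II shows that fresh views recover it. Part III shows that it makes fresh views independent.

#### Part I

Put $k_0=\lfloor n/2\rfloor$ and $b=\lfloor(n-k_0)/2\rfloor\ge1$. Then $n\le4b+2\le6b$. Choose a uniformly random $n$-set $T$. Split it uniformly into $J=\min(n,6)$ blocks $B_1,\dots,B_J$ of fixed sizes $b_j\in\{\lfloor n/J\rfloor,\lceil n/J\rceil\}$, so that $1\le b_j\le b$. Let $U_j=O_{B_j}$. Information quantities below are computed for fixed sets, and $\mathbb E$ averages over the sets.

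Let $\bar h$ attain the minimum defining $\kappa$. For $k_0\le t<n$, monotonicity gives $|h_t-\bar h|\le\kappa/\min(t-k_0+1,\,n-t)$. Take $t=n-b_j$ or $t=n-b_j-b_l$. Then $n-t\ge n/12$ and $t-k_0+1\ge\max(1,\,n/6-1)\ge n/12$. For these $t$,

$$|h_t-\bar h|\le12\kappa/n.\tag{14}$$

Let $\Sigma=\sum_{i<l}I(U_i;U_l|U_{-il})$, where $U_{-il}$ omits both blocks. Since $n-2b\ge k_0$, Lemma 1 gives $\mathbb E\Sigma\le15\kappa$.

Fix $j$ and write $V=U_{-j}$. We construct a function $\Phi_j(V)$.

**Step I: a Gibbs sweep.** Starting from $U$, redraw each block once from its conditional law given the current values of the other blocks. Begin with block $j$, so that the final state $Z_0$ depends on $O$ only through $V$. Every intermediate state has the law of $U$.

In this step, number the blocks in the order of updating and write $Z_0=(U_1',\dots,U_J')$. By the chain rule,

$$I(Z_0;U|U_{-l})=\sum_i\big[H(U_i'|U_{-l},U'_{<i})-H(U_i|U_{-i})\big].$$

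If $i\ge l$, the conditioning contains the whole state used to draw $U_i'$, so the term vanishes. If $i<l$, it contains that state except for block $l$, so the term is at most $I(U_i;U_l|U_{-il})$. Hence $\rho(Z_0)\le\Sigma$.

Since $H(Z_0)=H(U)$, we have $H(U|Z_0)=H(Z_0|U)=\sum_lH(U_l|U_{-l})$. Therefore

$$\mathrm{DTC}(U|Z_0)=\rho(Z_0)\le\Sigma.$$

**Step II: simulated views.** Let $N_j=B_j\cup T^c$, the set of views outside $V$. Let $\xi=(i,O_i')$, where $i$ is uniform in $N_j$ and $O_i'$ is a fresh draw from $P(O_i|V)$. By (5),

$$\rho(\xi)\le\sum_{l\ne j}\frac1{|N_j|}\sum_{i\in N_j}I(O_i;U_l|U_{-jl}).$$

The right side has expectation $\sum_{l\ne j}(h_{n-b_j-b_l}-h_{n-b_j})$, which is at most $120\kappa/n$ by (14). So $\varepsilon_j:=\Sigma+n\rho(\xi)$ satisfies $\mathbb E\varepsilon_j\le135\kappa$.

Let $Z=(Z_0,\xi_1,\dots,\xi_n)$, with all components independent given $V$. Subadditivity gives $\rho(Z)\le\varepsilon_j$, and Lemma 2(b) gives $\mathrm{DTC}(U|Z)\le\varepsilon_j$. For a conditionally independent copy $Z'$, Lemma 2(b) then gives

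$$I(V;Z'|Z)\le I(U;Z'|Z)\le2\varepsilon_j.$$

**Step III: quantization.** Lemma 4 yields $\Gamma(V)$ with $H(\Gamma|Z)+I(V;\xi^n|\Gamma)\lesssim\varepsilon_j$. Apply Lemma 5 in each cell of $\Gamma$. We obtain a refinement $\Phi_j(V)$ with $H(\Phi_j|Z)\lesssim\varepsilon_j$ and

$$I(V;\xi|\Phi_j)=\frac1{|N_j|}\sum_{i\in N_j}\big[H(O_i|\Phi_j)-H(O_i|U_{-j})\big]\lesssim\frac{\varepsilon_j}n.\tag{15}$$

The equality holds because $(V,O_i')$ has the law of $(V,O_i)$. Each bracket is nonnegative. Also $H(\Phi_j|U_{-l})\le H(\Phi_j|Z)+I(Z;U|U_{-l})$, so $\rho(\Phi_j)\lesssim\varepsilon_j$.

Set $\Phi=(\Phi_1,\dots,\Phi_J)$, a function of $O_T$. Let $h_t^\Phi$ be the masked prediction curve with $\Phi$ added to the conditioning. Assign each view $i\in T$ to its own block $j(i)$, and put $j(i)=1$ for $i\notin T$. By (15),

$$h_0^\Phi-\frac1m\sum_iH(O_i|U_{-j(i)})\lesssim\frac1n\sum_j\varepsilon_j.$$

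The subtracted average has as its expectation a convex combination of the numbers $h_{n-b_j}$. Using (14), we conclude that

$$\mathbb E\rho(\Phi)\lesssim\kappa,\qquad \mathbb Eh_0^\Phi-\bar h\lesssim\kappa/n.\tag{16}$$

#### Part II

For $0\le a\le\min(k_0,m-n)$, let $\psi(a)=\mathbb EH(\Phi|O_S)$, where $S$ is uniform among the $k_0$-sets with exactly $a$ elements outside $T$. For $a=0$, Lemma 2(b) gives

$$\psi(0)\le\mathbb E\rho(\Phi)+\sum_j\mathbb E\,I(U_j;U_{-j}|O_S)\lesssim\kappa.$$

Here we applied Lemma 1 to the sets $B_j\setminus S$, $T\setminus(B_j\cup S)$ and $S$.

For $a>0$, put $c=\min(a,b)$. Remove $c$ random elements of $S\setminus T$ from $S$, leaving $S_0$. Choose disjoint random $c$-subsets $A_1,A_2$ of $T\setminus S$. This is possible since $|T\setminus S|\ge n-k_0\ge2b$. Each $S_0\cup A_i$ is uniform among the $k_0$-sets with $a-c$ elements outside $T$. Apply Lemma 2(a) to these two sets with $W=O_S$:

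$$\psi(a)\le2\psi(a-c)+\mathbb E\,I(O_{A_1};O_{A_2}|O_S)\le2\psi(a-c)+\kappa.$$

The last step is Lemma 1, which applies because $k_0+2c\le n$. As $a\le k_0\le3b$, three iterations give $\psi(a)\le8\psi(0)+7\kappa$. Averaging over $a$,

$$\mathbb E\,r_{k_0}(\Phi)\lesssim\kappa.\tag{17}$$

#### Part III

For fixed $\Phi$, the differences $h_t-h_t^\Phi$ are nonnegative. By the chain rule, they sum to $r_{k_0}(\Phi)$ over $k_0\le t<m$. The differences $h_0^\Phi-h_t^\Phi$ are nonnegative and nondecreasing in $t$. Since $n-k_0\ge k_0$,

$$\tau_n(\Phi)=\sum_{t=0}^{n-1}(h_0^\Phi-h_t^\Phi)\le2\sum_{t=k_0}^{n-1}(h_0^\Phi-h_t^\Phi)\le2\big[(n-k_0)(h_0^\Phi-\bar h)+\kappa+r_{k_0}(\Phi)\big].$$

By (16) and (17), $\mathbb E[\tau_n(\Phi)+r_{k_0}(\Phi)]\lesssim\kappa$. Fix blocks for which this sum is at most its mean.

Now let $k\le k_0$. Inside a fresh random $n$-set, choose disjoint random $k_0$-sets $S_1,S_2$ and, independently, a random $k$-set $S$. Lemmas 2(a) and 1 give

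$$r_k(\Phi)\le2r_{k_0}(\Phi)+\mathbb E\,I(O_{S_1\setminus S};O_{S_2\setminus S}|O_S)\le2r_{k_0}(\Phi)+\kappa_{k,n}.$$

Assertion (i) gives $r_k(\Phi)\ge\kappa_{k,n}-\tau_n(\Phi)$. This proves (ii). Finally, (3) follows from $\kappa\le\kappa_{k,n}$. ∎

### C.2 Proof of Theorem 2

Theorem 1 gives $\delta_{k,n}(\Phi)\lesssim\kappa_{k,n}\le\delta_{k,n}(X)$. Lemma 2(a) gives

$$H(\Phi|X)\le2r_k(\Phi)+\tau_n(X),\qquad I(X;O|\Phi)\le2r_k(X)+\tau_n(\Phi),\qquad H(\Phi|\Phi')\le2r_k(\Phi)+\tau_{n'}(\Phi').$$

These prove the first and last assertions. For the per-view bound, average the identity

$$\sum_{i\in T}I(X;O_i|\Phi)=I(X;O_T|\Phi)+\mathrm{TC}(O_T|\Phi)-\mathrm{TC}(O_T|X,\Phi)$$

over $n$-sets $T$. The average of the right side is at most $I(X;O|\Phi)+\tau_n(\Phi)$. ∎

### C.3 Proof of Theorem 3

For a fixed encoder, the best decoder is $P(O_i|Z)$ and the best prior is the law of $Z$. The resulting loss is

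$$\frac tm\sum_iH(O_i|Z)+I(O;Z)=\mathbb E_{|T|=t}H(O_T)+\delta_{t,t}(Z).\tag{18}$$

The identity follows from $r_t(Z)=I(O;Z)-\mathbb E\,I(O_T;Z)$. Comparing with the encoder $\Phi$ gives

$$\delta_{t,t}(Z)\le\delta_{t,t}(\Phi)+\eta\le\delta_{k,n}(\Phi)+\eta.$$

Since $2k\le t$ and $2t\le n$, Lemma 2(a) gives $H(\Phi|Z)\le2r_k(\Phi)+\tau_t(Z)$ and $I(Z;O|\Phi)\le2r_t(Z)+\tau_n(\Phi)$. The sum is at most $4\delta_{k,n}(\Phi)+2\eta\lesssim\kappa_{k,n}+\eta$. ∎

### C.4 Proof of Theorem 4

Let $\varphi_0=\Phi(O)$ and $\ell_j=-\log P(\Phi=\varphi_0|O_{S_j})$, both computed before the views are altered. Put $\ell=\frac1s\sum_j\ell_j$.

At least $2s$ of the $4s-1$ groups give $\varphi_0$ a posterior probability of at most $\mu(\varphi_0)$. At least $s$ of those groups are unaltered, so $-\log\mu(\varphi_0)\le\ell$. Likewise, for each $\varphi$, at least $s$ unaltered groups give it probability at least $\mu(\varphi)$. Hence

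$$\sum_{\varphi\ne\varphi_0}\mu(\varphi)\le\frac1s\sum_j(1-e^{-\ell_j})\le\ell.$$

The denominator in (4) is therefore almost surely positive and at most $1+\ell$. It follows that

$$-\log\hat p(Y|\tilde O)\le-\log P(Y|\Phi)+2\ell,\qquad \mathbb E^e\ell\le4M\,r_k(\Phi).$$

Given $X=x$, we have

$$\mathbb E[-\log P(Y|\Phi)\mid x]=H(Y|\Phi,X=x)+\mathbb E\big[\mathrm{KL}\big(P(Y|x,\Phi)\,\|\,P(Y|\Phi)\big)\,\big|\,x\big].$$

The first term is at most $H(Y|X=x)$. The second is nonnegative, and its training mean is $I(X;Y|\Phi)$. The excess loss is thus at most $M[I(X;Y|\Phi)+8r_k(\Phi)]$. Finally, $I(X;Y|\Phi)\le I(X;O|\Phi)+I(X;Y|O)$. Apply Theorems 1 and 2. ∎

### C.5 Proof of Proposition 1

Here $h_t=(m-1-t)\log2$, which gives the value of $\kappa_{k,n}$. Every $n$-set has $\mathrm{TC}(O_T)=\binom n2\log2$.

Order the bits $F_\alpha$. By their independence, $I(O_i;X)$ is at most the sum of $I(F_\alpha;X|F_{<\alpha})$ over the bits in view $i$. Each bit lies in two views, so $\sum_iI(O_i;X)\le2I(O;X)$. By (18) with $t=n$,

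$$\delta_{k,n}(X)\ge\delta_{n,n}(X)=\binom n2\log2+I(O;X)-\frac nm\sum_iI(O_i;X)\ge\binom n2\log2.\qquad∎$$

### C.6 Continuous Views

Let the views be standard Borel with finite total correlation, and define $\kappa_{k,n}$ by (2). The proof of Theorem 1(i) is unchanged. We show that (ii) holds with $C\kappa$ replaced by $C'\kappa+\eta$, for a universal $C'$ and any $\eta>0$.

Choose increasingly fine finite quantizations $\hat O_i$ of the views. Then $\mathrm{TC}(\hat O_T)\to\mathrm{TC}(O_T)$ for every $T$ (Austin, 2020). The conditional mutual information in (2) is a signed sum of four total correlations, so each $\kappa_{k,n}$ converges as well.

Apply Theorem 1 to $\hat O$, and write $\hat r_k,\hat\tau_n$ for the quantities computed from the quantized views. Conditioning on $O_S$ instead of $\hat O_S$ gives $r_k(\Phi)\le\hat r_k(\Phi)$. The identity $\mathrm{TC}(O_T|\Phi)=\mathrm{TC}(O_T)+I(O_T;\Phi)-\sum_{i\in T}I(O_i;\Phi)$ gives

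$$\tau_n(\Phi)\le\hat\tau_n(\Phi)+\hat r_n(\Phi)+\mathbb E_T\big[\mathrm{TC}(O_T)-\mathrm{TC}(\hat O_T)\big].$$

A sufficiently fine quantization yields the upper bounds, and (i) yields the lower bound on $r_k(\Phi)$. ∎
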